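# How Many Variables Does Proper Brave Induction Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proper brave induction, introduced by Ji, asks for a constant-free hypothesis that explains an observation and has an inclusion-minimal set of answer sets. We determine, up to constant factors, how many variables per rule this takes in the worst case for classification tasks on $n$ constants. In these tasks every $r$-tuple carries one of two observed labels, the background knowledge consists of inequality and other facts of arity at most $r$, and no predicate may be invented. Clausal theories need $n$ variables and normal programs need at least $n/2$. Disjunctive programs need $\Theta(n)$ variables for $r=1$, but only $\Theta(\log n)$ for $r=2$ and $\Theta((\log n)^{1/r})$ for every fixed $r\ge 3$. For $r\ge2$, a fixed set of rules with two head atoms supplies all the disjunction required. These upper bounds are probabilistic existence results.

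**Keywords:** Proper brave induction · Inductive logic programming · Answer set programming · Descriptive complexity

## 1 Introduction

In brave induction [14], a hypothesis is accepted if, together with the background knowledge, it has an answer set that satisfies the observation. Many other answer sets may remain. Ji [9] regards them as uncertainty about the world, and calls a constant-free hypothesis *proper* if no other accepted hypothesis has a strictly smaller set of answer sets. He also gives two optimization procedures, which move towards proper hypotheses by shortening the heads of rules.

*Example 1.* For every ordered pair from a group of $n$ people, we observe whether the first likes or dislikes the second. The background knowledge only says that different constants denote different people. The hypothesis
$$\mathit{likes}(X,Y)\vee \mathit{dislikes}(X,Y)$$
is a solution of brave induction with $2^{n^2}$ answer sets. A proper solution must discard all of them except the at most $n!$ renamings of the observed situation. Rules with $n$ variables can do this, since they can inspect the whole group at once.

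Neither of Ji's procedures adds a variable to a rule. Their reach is therefore limited by the number of variables that a proper solution needs. In this paper, we determine that number for tasks like Example 1, with labels on $r$-tuples and background facts of arity at most $r$ besides inequality. The worst case over all such tasks is as follows.

| Hypotheses | $r=1$ | $r=2$ | fixed $r\ge3$ |
|---|---|---|---|
| Clausal theories | $n$ | $n$ | $n$ |
| Normal programs | $\Theta(n)$ | $\Theta(n)$ | $\Theta(n)$ |
| Disjunctive programs | $\Theta(n)$ | $\Theta(\log n)$ | $\Theta((\log n)^{1/r})$ |

The main contribution is the construction behind the last two entries. It shows that every observation in Example 1 has a proper solution with $O(\log n)$ variables per rule. By comparison, first-order logic needs $\Omega(n)$ variables to identify some graphs, even with counting quantifiers [2]. The construction also shows that head shortening has a sharp limit. Two head atoms are enough for the optimal order of variables, while one head atom can cost exponentially more.

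## 2 Preliminaries

We use a function-free language with a fixed finite set of predicates and the constants $[n]=\{1,\dots,n\}$. Throughout, $n$ is sufficiently large, asymptotic constants may depend on the predicates, and $\log$ has base 2. An *interpretation* is a set of ground atoms.

### 2.1 Programs and Proper Brave Induction

A *(disjunctive) program* is a finite set of rules
$$\alpha_1\vee\dots\vee\alpha_h\leftarrow \beta_1,\dots,\beta_i,\ \mathit{not}\ \gamma_1,\dots,\mathit{not}\ \gamma_j ,$$
each standing for all its ground instances. It is *normal* if $h\le1$ in every rule, and a *clausal theory* if $j=0$ in every rule. The *reduct* $P^I$ is obtained by deleting the ground rules with some $\gamma_l\in I$ and erasing the $\mathit{not}$-literals from the others. An interpretation $I$ is an *answer set* of $P$ if it is a minimal model of $P^I$. We write $AS(P)$ for the set of answer sets.

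We consider three languages of hypotheses: constant-free clausal theories, constant-free normal programs, and constant-free disjunctive programs.

**Definition 1 ([14, 9]).** Let $B$ be background knowledge and $O$ a set of ground literals. A hypothesis $H$ is a *brave solution* if some member of $AS(B\cup H)$ satisfies $O$. It is a *proper solution* if, in addition, no brave solution $H'$ in the same language has $AS(B\cup H')\subsetneq AS(B\cup H)$.

### 2.2 Combinatorial Tools

We use Hoeffding's inequality and the standard Ramsey bound: every 4-colouring of the pairs from $4^{4k}$ points has a monochromatic set of $k$ points. We also need two published results.

**Fact 1 (Gallager [6]).** For every $\gamma>0$ there are $\eta>0$ and $\Delta$ such that, for all large $L$, some matrix $\Gamma$ over $GF(2)$ has $L$ columns, at most $\gamma L$ rows, at most $\Delta$ ones per row, and no nonzero kernel vector of weight at most $\eta L$.

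**Fact 2 (Ishai, Kushilevitz, Ostrovsky and Sahai [8]).** There is a constant $c$ such that, for every $m$, some random map $g:\{0,1\}^m\to\{0,1\}^m$ has the following properties. For $u\ne v$, the values $g(u)$ and $g(v)$ are independent and uniform. Every outcome of $g$ has a circuit with at most $cm$ gates of fan-in two.

## 3 Motivations

In this section, we define the tasks and show that properness amounts to identifying the observed world up to renaming.

Fix $r\ge1$. The predicates are two *target* predicates $p_0,p_1$ of arity $r$, a binary predicate $\mathit{neq}$, and possibly others of arity between 1 and $r$. An $r$-tuple is called a *cell*.

**Definition 2.** A *world* on a set $V$ is a set $M$ of atoms over $V$ such that

- $\mathit{neq}(a,b)\in M$ iff $a\ne b$, and
- for every cell $e$, exactly one of $p_0(e)$ and $p_1(e)$ is in $M$. Its index is denoted by $M(e)$.

Worlds are on $[n]$ unless stated otherwise. The *task for $M$* has as background knowledge the set $B_M$ of non-target atoms of $M$, and as observation the set $O_M$ of ground literals true in $M$. We write $\mathit{Orb}(M)$ for the set of worlds $N\cong M$ with $B_N=B_M$.

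**Definition 3.** The *width* of a hypothesis is the largest number of distinct variables in one of its rules.

**Proposition 1.** *In each of the three languages, $H$ is a proper solution for $M$ iff $AS(B_M\cup H)=\mathit{Orb}(M)$. A proper solution of width at most $n$ always exists.*

*Proof.* Only $M$ satisfies $O_M$, so a brave solution $H$ has $M$ as an answer set. Every permutation of the constants that preserves $B_M$ preserves the ground instantiation of $B_M\cup H$. Hence $\mathit{Orb}(M)\subseteq AS(B_M\cup H)$. It remains to attain equality with width $n$.

Consider each interpretation $J\not\cong M$ that contains $\mathit{neq}(a,b)$ for all $a\neq b$. Take the clause that negates the complete description of $J$, with each constant $a$ replaced by a variable $X_a$. An instance that identifies two variables contains a literal $\neg\mathit{neq}(a,a)$, so it holds in every world. The models of $B_M$ and these clauses are therefore exactly the members of $\mathit{Orb}(M)$. They have equal size, so all are minimal.

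For normal programs, write the same clauses as constraints and add $p_i(\mathbf Y)\leftarrow \mathit{not}\ p_{1-i}(\mathbf Y)$ for $i=0,1$, where $\mathbf Y=(Y_1,\dots,Y_r)$. ∎

Let $w_{CT}(n)$, $w_{NLP}(n)$ and $w_{ASP}(n)$ denote the least width that suffices for a proper solution for every world, in the clausal, normal and disjunctive languages respectively.

## 4 Lower Bounds

We start from the fact that a rule of small width sees only a few constants at a time.

**Lemma 1.** *Let $H$ have width at most $k$, and let $J\subseteq I$ and $J'\subseteq I'$ be interpretations. Suppose that every set $V$ of at most $k$ constants has an injection $f$ into $[n]$ such that, for all atoms $\alpha$ over $V$,*
$$\alpha\in I'\iff f(\alpha)\in I,\qquad \alpha\in J'\iff f(\alpha)\in J.$$
*If $J$ satisfies $H^I$, then $J'$ satisfies $H^{I'}$.*

*Proof.* A ground instance mentions at most $k$ constants. If it witnesses a failure for $(J',I')$, its image under $f$ witnesses a failure for $(J,I)$. ∎

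With $J=I$ and $J'=I'$, the lemma transfers the property of being a model of $H$.

For $S\subseteq[n]$, let $M_S$ be the world in which $M_S(e)=1$ iff the first entry of $e$ is in $S$, and whose only non-target atoms are the $\mathit{neq}$ atoms. These worlds have the same background knowledge $B$, and $M_S\cong M_{S'}$ iff $|S|=|S'|$.

**Proposition 2.** *No clausal theory of width less than $n$ is a proper solution for $M_{[n-1]}$.*

*Proof.* Let $H$ be a brave solution of such width. By Lemma 1, $M_{[n]}$ is a model of $B\cup H$, so it contains a minimal model. It contains no member of $\mathit{Orb}(M_{[n-1]})$. ∎

**Proposition 3.** *Let $\max(r,2)\le k<n/2$, and let $H$ be a normal brave solution for $M_{[k]}$ of width at most $k$. Then $M_S\in AS(B\cup H)$ whenever $k\le|S|\le n-k$.*

*Proof.* By Lemma 1, $M_S$ is a model. Call a partial injection $f$ *faithful* if $a\in[k]\iff f(a)\in S$ on its domain. A faithful injection extends to any larger domain of size at most $k$.

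Suppose that $\alpha$ is derivable from the reduct for $M_{[k]}$ and that $f$ is faithful with domain the constants of $\alpha$. Then $f(\alpha)$ is derivable from the reduct for $M_S$. This is clear for the facts in $B$. Otherwise, extend $f$ to the constants of the last rule used and apply induction on the length of the derivation.

Every atom of $M_S$ has the form $f(\alpha)$ with $\alpha\in M_{[k]}$ and $f$ faithful. Thus $M_S$ is the least model of its reduct. ∎

**Proposition 4.** *Let $k=\lfloor n/4\rfloor$ if $r=1$, and $k=\lfloor(\log n)/11\rfloor$ if $r=2$. Let $H$ be a disjunctive brave solution for $M_{[k]}$ of width at most $k$. Then $M_S\in AS(B\cup H)$ whenever $k\le|S|\le n/2$.*

*Proof.* Again $M_S$ is a model. Suppose that some $J\subsetneq M_S$ satisfies the reduct. Then $J\supseteq B$, and $J$ omits the target atom of some cell $e$. Choose a set $P$ of at most $k+r$ constants that contains the entries of $e$ and exactly $k$ members of $S$.

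There is a set $Y$ of $k$ constants outside $S\cup P$ such that $J$ treats all $y\in Y$ alike with respect to $P$, and treats all pairs $y<y'$ from $Y$ alike. For $r=1$, this follows from the pigeonhole principle, since $n/2-1\ge 2k-1$. For $r=2$, classify each $y$ by which of the cells $(y,y)$, $(y,a)$, $(a,y)$ with $a\in P$ have their atom in $J$. There are at most $2^{2k+5}$ classes, so one has at least $4^{4k}$ members. Apply the Ramsey bound to that class.

Now keep only $P\cup Y$ and prolong the ordered set $Y$, repeating the same pattern, until there are $n$ constants. This produces $J'\subsetneq I'$ with $I'\cong M_{[k]}$ and $J'\supseteq B$. Any $k$ constants map into $P\cup Y$ as Lemma 1 requires. Hence $J'$ satisfies the reduct for $I'$, contradicting that $M_{[k]}$ is an answer set. ∎

For $r=2$, such a hypothesis has at least $2^{n-2}$ answer sets, while a proper one has $\binom nk=2^{O(\log^2n)}$.

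**Proposition 5.** *For $r\ge3$, $w_{ASP}(n)=\Omega((\log n)^{1/r})$.*

*Proof.* There are $O(k^r)$ atoms over $k$ variables, and a rule is given by three sets of them. Up to renaming variables, there are thus $2^{2^{O(k^r)}}$ hypotheses of width at most $k$. The worlds with background $B$ form at least $2^{n^r}/n!\ge2^n$ orbits. By Proposition 1, different orbits need different hypotheses. ∎

## 5 Upper Bounds

In this section $r\ge2$. A world $N$ that satisfies a program fails to be an answer set exactly when the reduct has a smaller model. We make this smaller model a certificate that $N\not\cong M$. The certificate is stored in the choice of which target atoms to keep. Since rules cannot mention constants, it must also name the constants in a way that a few variables can read and verify.

### 5.1 From Certificates to Programs

Let $e$ be a cell whose entries are not all equal. Let $a$ be its first entry and $b$ its first entry different from $a$. We write $e^*$ for the cell obtained by exchanging $a$ and $b$ throughout. Then $e^*\neq e$ and $e^{**}=e$, and the operation commutes with injective renamings.

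A *selection* on $V$ is a set of cells that contains every cell $(a,\dots,a)$ and exactly one member of every pair $\{e,e^*\}$. For $r=2$, a selection is a tournament. A *pattern* $(N,U)$ consists of a world and a selection on the same set.

An *embedding* of selections or patterns is an injection that preserves membership and non-membership. A selection or pattern *$k$-embeds* in a family if each of its restrictions to at most $k$ elements embeds in some member of the family.

**Lemma 2.** *Let $\mathcal P$ be a family of patterns and $k\ge r$. There is a hypothesis $H$ of width at most $k+r$ and size $2^{O(k^r)}$ with the following property. For every world $M$, the answer sets of $B_M\cup H$ are the worlds $N$ with $B_N=B_M$ for which no pattern $(N,U)$ $k$-embeds in $\mathcal P$.*

*Proof.* We use the saturation technique of Eiter and Gottlob [4]. Let $i,j,l$ range over $\{0,1\}$. Let $E$ range over the cells over $X_1,\dots,X_r$ whose entries are not all equal, and let $\mathit{Neq}(E)$ list the $\mathit{neq}$ atoms for all pairs of distinct variables in $E$. With $\mathbf Y$ a tuple of $r$ fresh variables, take the rules
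$$\leftarrow p_0(\mathbf Y),p_1(\mathbf Y),\qquad \leftarrow \mathit{not}\ p_0(\mathbf Y),\mathit{not}\ p_1(\mathbf Y),\tag{1}$$
$$p_i(X,\dots,X)\leftarrow \mathit{not}\ p_{1-i}(X,\dots,X),\tag{2}$$
$$p_i(E)\vee p_j(E^*)\leftarrow \mathit{Neq}(E),\ \mathit{not}\ p_{1-i}(E),\ \mathit{not}\ p_{1-j}(E^*),\tag{3}$$
$$p_l(\mathbf Y)\leftarrow \mathit{Neq}(E),\ p_i(E),\ p_j(E^*),\ \mathit{not}\ p_{1-l}(\mathbf Y).\tag{4}$$
For every pattern $(Q,W)$ on $\{X_1,\dots,X_h\}$, $h\le k$, that embeds in no member of $\mathcal P$, add
$$p_l(\mathbf Y)\leftarrow \mathit{Desc}(Q),\ \{p_{Q(e)}(e): e\in W\},\ \mathit{not}\ p_{1-l}(\mathbf Y).\tag{5}$$
Here $\mathit{Desc}(Q)$ lists the non-target atoms of $Q$, together with $\mathit{not}\ \alpha$ for every atom $\alpha\notin Q$ over $X_1,\dots,X_h$. The bounds on width and size are immediate.

Only target predicates occur in heads. So by (1), every answer set is a world $N$ with $B_N=B_M$. Every such world satisfies all the rules.

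Let $B_M\subseteq J\subsetneq N$, and let $U$ be the set of cells whose target atom is in $J$. Since some cell is missing from $U$, the set $J$ satisfies the reduct of (1)–(4) iff $U$ is a selection. In that case, an assignment to $X_1,\dots,X_h$ extends to a violated instance of (5) iff it embeds $(Q,W)$ in $(N,U)$. Indeed, $\mathit{Desc}(Q)$ checks injectivity and the world, and one selection contains another on the same set only if they are equal. Thus the smaller models of the reduct correspond exactly to the patterns $(N,U)$ that $k$-embed in $\mathcal P$. ∎

### 5.2 Short Certificates of Non-Isomorphism

The next lemma adapts the Goldwasser–Sipser method [7] for graph non-isomorphism. The additional difficulty is that the certificate must be much shorter than the world itself.

**Lemma 3.** *For every $\varepsilon>0$ there is $q$ such that the following holds for all large $n$ and every world $M$. There is a CNF $\Phi(x,y)$ with at most $q$ literals per clause, one variable in $x$ for each ground atom, and at most $\varepsilon n^r$ variables in $y$, such that for every world $N$:*

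- *if $N\cong M$, then $\Phi(N,y)$ is unsatisfiable;*
- *if $N\not\cong M$, then $\Phi(N',y)$ is satisfiable for some $N'\cong N$.*

*Proof.* Regard worlds as vectors of $L=\Theta(n^r)$ bits. Put
$$\Lambda(N)=\{(N',\sigma): N'\cong N,\ \sigma\text{ is an automorphism of }N'\}.$$
By the orbit-stabilizer theorem, $|\Lambda(N)|=n!$. If $N\not\cong M$, then $\Lambda(N)$ and $\Lambda(M)$ are disjoint.

Write numbers in base $b=\lceil\sqrt n\rceil$, with the digit $j$ coded as $1^j0^{b-1-j}$. Clauses of length two enforce this format, and the statement that a digit equals $j$ is a conjunction of at most two literals. With two digits per value, a permutation $\sigma$ has a code $\langle\sigma\rangle$ of $\Theta(n^{3/2})$ bits.

Take $\Gamma,\eta,\Delta$ from Fact 1 for a small constant $\gamma$. Sample $\lceil 3\eta^{-1}n\ln n\rceil$ of the $L$ positions uniformly and independently. Let $z(N',\sigma)$ be the concatenation of $\Gamma N'$, the sampled bits of $N'$, and $\langle\sigma\rangle$. Its length is $m\le\gamma L+o(n^2)$.

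Distinct worlds at distance at most $\eta L$ are separated by $\Gamma$. Worlds at larger distance agree on the sample with probability at most $n^{-3n}$. So, for a fixed $N\not\cong M$, the map $z$ is injective on $\Lambda(N)\cup\Lambda(M)$ with probability at least $1/2$.

Choose $\ell$ with $4\,n!\le2^\ell<8\,n!$, and note that $\ell\le m$. Let $h$ consist of the first $\ell$ bits of $g\circ z$, where $g$ is drawn independently as in Fact 2. If $z$ is injective, a given member of $\Lambda(N)$ is the only zero of $h$ in $\Lambda(N)\cup\Lambda(M)$ with probability at least
$$2^{-\ell}\,(1-2\,n!\,2^{-\ell})\ge\frac1{16\,n!}.$$
These $n!$ events are disjoint. Hence, with probability at least $1/32$, the map $h$ has a zero in $\Lambda(N)$ and none in $\Lambda(M)$.

Draw $32L$ independent copies of $h$. All of them fail for a given $N$ with probability at most $e^{-L}$, and there are at most $2^L$ worlds. Fix an outcome that succeeds for every $N\not\cong M$, and discard the copies that have a zero in $\Lambda(M)$. Call the rest $h_1,\dots,h_t$. Each has a circuit with at most $\gamma L+cm$ gates of bounded fan-in.

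The variables $y$ hold an index of $2r+1$ digits, a code $\langle\sigma\rangle$, and one bit for each gate of the largest circuit. The formula $\Phi$ states the following.

- All digits are well formed, the index is in range, and the values of $\sigma$ are in range and pairwise distinct.
- For all atoms $\alpha,\beta$ with the same predicate, if $\sigma$ maps the arguments of $\alpha$ to those of $\beta$, then $x_\alpha=x_\beta$.
- For every $i\le t$, if the index is $i$, then each gate of $h_i$ is evaluated correctly on $(x,\sigma)$ and each output is 0.

Each item is a conjunction of conditions on boundedly many variables. The formula $\Phi(N,y)$ is satisfiable iff $h_i(N,\sigma)=0$ for some $i$ and some automorphism $\sigma$ of $N$, which gives both claims. Finally, $|y|\le(1+c)\gamma L+o(n^2)\le\varepsilon n^r$ when $\gamma$ is small enough. ∎

### 5.3 Naming the Constants

To evaluate a clause of $\Phi$, a rule has to know which constants it is looking at. The following structure provides names and leaves room for $y$.

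**Definition 4.** A *$k$-frame of capacity $F$* consists of cells $f_1,\dots,f_F$ and selections $U_y$ on $[n]$, for $y\in\{0,1\}^F$, such that $f_j\in U_y$ iff $y_j=1$, and:

- **(F1)** every selection on $[n]$ that $k$-embeds in the family $\{U_y\}$ is isomorphic to some $U_y$;
- **(F2)** every constant $a$ lies in a set $A_a$ of at most $k$ constants such that every embedding of a restriction $U_y|A_a$ in any $U_{y'}$ fixes $a$.

In a *partial tournament* $T$, each pair of vertices is either oriented or *free*. A *fit* of a tournament into $T$ is an injection under which every pair that lands on an oriented pair keeps its direction. Equivalently, it is an embedding in some completion of $T$.

**Lemma 4.** *For all large $n$, there are a partial tournament $T$ on $[n]$ with at least $n^2/30$ free pairs, a number $k=O(\log n)$, and a set $D\subseteq[n]$ with $|D|+2\le k$, such that for every tournament $G$:*

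*(a) if $G$ has at least $n$ vertices and all its subtournaments with at most $k$ vertices fit into $T$, then $G$ fits into $T$;*

*(b) if $\varphi$ is a fit of $G$ whose image contains $D$, and $u$ is a vertex of $G$, then every fit of the subtournament on $\varphi^{-1}(D)\cup\{u\}$ maps $u$ to $\varphi(u)$.*

*Proof.* Independently for each pair, make it free with probability $1/10$, and otherwise orient it by a fair coin. Say that $(x,a)$ and $(x',a')$ *clash* if both pairs are oriented and exactly one of $x\to a$ and $x'\to a'$ holds. For distinct unordered pairs this has probability $0.405$.

Put $t=\lceil100\ln n\rceil$ and $k=34t$. Call $x\ne x'$ *close over* a set $A$ if fewer than $6t$ vertices $a\in A\setminus\{x,x'\}$ make $(x,a)$ and $(x',a)$ clash. Fix disjoint sets $D_1,\dots,D_{4t}$ of size $30t$, and let $D=D_1$. With probability tending to 1, there are at least $n^2/30$ free pairs and the following hold.

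(i) Let $x_1,x_1',\dots,x_t,x_t'$ be distinct. Let $(a_j)$ and $(a'_j)$ be sequences of $t$ distinct vertices each, avoiding these $2t$ vertices. Then $(x_i,a_j)$ and $(x'_i,a'_j)$ clash for more than $t^2/4$ pairs $(i,j)$.

(ii) No two vertices are close over any $D_j$.

In (i) the $t^2$ events are independent. By Hoeffding's inequality, each of the at most $n^{4t}$ choices fails with probability at most $e^{-0.045t^2}\le n^{-4.5t}$. In (ii), each of the at most $4tn^2$ choices fails with probability at most $e^{-t}$. Fix $T$ with these properties. We draw two consequences from (i).

First, two fits $\varphi,\psi$ of a tournament with $30t$ vertices differ on fewer than $3t$ vertices. Otherwise we can greedily choose $u_1,\dots,u_t$ with all $\varphi(u_i),\psi(u_i)$ distinct, and then $t$ further vertices whose images under both maps avoid these. There is no clash between the two images, contrary to (i).

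Second, for every set $A$ of $30t$ vertices, some set $E$ with $|E|<2t$ meets all pairs that are close over $A$. Otherwise there are $t$ disjoint close pairs. They have fewer than $6t^2$ clashes over the at least $28t$ remaining vertices of $A$. Some $t$ of those vertices account for fewer than $t^2/4$ clashes, contrary to (i) with $a_j=a'_j$.

Now let $A$ be a set of $30t$ vertices of $G$ with a fit $\varphi$, and let $E$ meet all pairs that are close over $\varphi(A)$. Call $x$ a *candidate* for a vertex $u$ of $G$ if, for fewer than $3t$ vertices $a\in A\setminus\{u\}$, the pair $(x,\varphi(a))$ is oriented oppositely to $(u,a)$. By the first consequence, every fit defined on $A\cup\{u\}$ maps $u$ to a candidate. Two candidates for $u$ have at most $2(3t-1)+1$ clashes over $\varphi(A)$, so they are close. Hence $u$ has at most one candidate outside $E$. We denote it by $\lambda(u)$ if it exists.

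Taking $A=\varphi^{-1}(D)$ and $E=\emptyset$ proves (b).

For (a), start with any $A$ and $\varphi$, and with $|E|<2t$. Call a set of one or two vertices *bad* if $\lambda$ is undefined somewhere on it or is not a fit of it. A fit defined on $A$ and on a bad set maps a member of the bad set into $E$. So there cannot be $|E|+1$ disjoint bad sets: together with $A$ they would have at most $k$ vertices, and a fit is injective.

Delete the vertices of a maximal family of disjoint bad sets. Fewer than $4t$ vertices are lost, and $\lambda$ is a fit of the rest. Its image therefore contains some $D_j$. Repeat the argument with $A=\lambda^{-1}(D_j)$, $\varphi=\lambda$ and $E=\emptyset$. Now there is no bad set, so the new $\lambda$ is a fit of $G$. ∎

For $r=2$, Lemma 4 gives an $O(\log n)$-frame of capacity at least $n^2/30$. The $U_y$ are the completions of $T$, there is one cell $f_j$ for each free pair, and $A_a=D\cup\{a\}$.

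For larger $r$, we apply Lemma 4 to the levels of a binary tree. The encoding of triples comes from the stepping-up construction of Erdős, Hajnal and Rado [5].

**Lemma 5.** *For $r\ge3$, there is an $O((\log n)^{1/r})$-frame of capacity at least $n^r/(2\,r!)$.*

*Proof.* Put $m_0=\lceil r(\log n)^{1/r}\rceil$ and $d=\lfloor\log(n/m_0)\rfloor$. Write $n=m2^d+\rho$ with $0\le\rho<2^d$. Then $m_0\le m<2m_0$ and $\binom mr\ge d$. Identify numbers below $2^d$ with $d$-bit strings, most significant bit first.

Cut $[n]$ into consecutive *blocks* $Z_w$, $w\in\{0,1\}^d$, in increasing order of $w$. The block $Z_w$ is *large*, with $m+1$ elements, if $w<\rho$. Otherwise it is *small*, with $m$ elements. We call $w$ the *name* of the block and of its elements. For $a,b$ in different blocks, let $\delta(a,b)\in[d]$ be the first position where their names differ.

Apply Lemma 4 to $[d]$, obtaining $T$, $D$ and $k_0=O(\log d)$, and fix a completion $R$ of $T$. Put $k=r(m+1)+2k_0=O((\log n)^{1/r})$. We define $U_y$ as follows, where $a<b<c$.

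1. The cell $(a,b,\dots,b)$ is selected.
2. The cell $(a,a,b,\dots,b)$ is selected iff $a$ and $b$ lie in the same block.
3. The cell $(a,b,a,\dots,a)$ is selected iff $a$ and $b$ lie in the same large block, or lie in different blocks whose names agree with $\rho$ before position $\delta(a,b)$.
4. Suppose that $a,b,c$ lie in three different blocks, so that $\delta(a,b)\neq\delta(b,c)$. Then $(a,c,b,\dots,b)$ is selected iff $\delta(a,b)<\delta(b,c)$. The cell $(b,c,a,\dots,a)$ is selected iff $R$ directs the smaller of these two numbers towards the larger.
5. Inside each block, the lexicographically first $d$ strictly increasing cells spell its name, a selected cell standing for 1.
6. The strictly increasing cells not inside a single block are $f_1,\dots,f_F$, selected according to $y$.

The listed cells belong to distinct pairs $\{e,e^*\}$. From every remaining pair, select the lexicographically smaller cell. The capacity is $F\ge\binom nr-n(m+1)^{r-1}\ge n^r/(2\,r!)$.

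For (F2), let $A_a$ be the block of $a$. By items 1–3, an embedding maps it in order onto a block of the same size. By item 5, that block has the same name.

For (F1), let $U$ $k$-embed in $\{U_y\}$. A *probe* is an embedding of a restriction of $U$ in some $U_y$. Every set of at most $k$ constants is the domain of a probe. It follows that item 1 defines a linear order in $U$, which we may take to be the natural order. Likewise, item 2 partitions $[n]$ into intervals, called *classes*, of at most $m+1$ elements. Represent each class by its least element.

*The tree.* We build a binary tree whose nodes are sets of representatives. The root contains all of them, and singletons are leaves. Any other node $v$ has two *ends*, $a=\min v$ and $c=\max v$. Its right child consists of $c$ and those $b\in v\setminus\{a,c\}$ for which $(a,c,b,\dots,b)\in U$. Its left child is the rest.

For a probe $\theta$ defined on the ends of $v$, put $\theta(v)=\delta(\theta a,\theta c)$. Item 4 gives the following.

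(†) If $\theta$ is also defined on $b\in v$, then the name of $\theta b$ agrees with those of $\theta a$ and $\theta c$ before position $\theta(v)$. At that position it has 0 if $b$ is in the left child, and 1 if $b$ is in the right child.

In particular, $\theta(v)<\theta(v')$ whenever $v'$ lies below $v$ and both are defined.

*The levels.* Consider a path from the root to a leaf. Let $v_1,\dots,v_h$ be its inner nodes, $w\in\{0,1\}^h$ its sequence of turns, and $C$ the class of the leaf. For $i<j$, take the two ends of $v_j$ and the end of $v_i$ in the child that does not contain $v_j$. Sort them as $a<b<c$, and put $v_i\to v_j$ iff $(b,c,a,\dots,a)\in U$. This defines a tournament on the inner nodes of the path.

By (†), a probe on the ends of $v_i$ and $v_j$ satisfies
$$\{\delta(\theta a,\theta b),\ \delta(\theta b,\theta c)\}=\{\theta(v_i),\theta(v_j)\}.$$
So by item 4, a probe on the ends of at most $k_0$ nodes gives a fit $v\mapsto\theta(v)$ of those nodes into $T$. Lemma 4(a) now shows that $h\le d$, and that if $h=d$ the whole tournament has a bijective fit $\lambda$.

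Suppose that $h=d$. When choosing probes for this path, we always include the ends of the nodes in $\lambda^{-1}(D)$. The value of $k$ leaves room for two further nodes and for $C$. Lemma 4(b) gives $\theta(v_i)=\lambda(v_i)$ whenever the left side is defined. Probing two nodes at once shows that $\lambda$ is increasing. Hence
$$\theta(v_i)=i.\tag{‡}$$

*The class sizes.* We claim that if $h=d$ and $w\ge\rho$, then some probe maps $C$ into a small block. Let $i\le d$ be the largest index such that $w$ and $\rho$ agree before position $i$. We show by induction on $j\le i$ that the item 3 cell of the ends of $v_j$ is in $U$. For $j=1$, this follows from (‡). For the step from $j<i$ to $j+1$, probe both nodes. By the induction hypothesis, (†), (‡) and $w_j=\rho_j$, the images of the ends of $v_{j+1}$ have names that agree with $\rho$ before position $j+1$. So their cell is selected too.

A probe on $C$ and the ends of $v_i$ therefore maps $C$ into a block whose name begins with $w_1\dots w_i$. Either $i=d$, or $w_i=1$ and $\rho_i=0$. In both cases that name is at least $\rho$, which proves the claim.

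Assign to each leaf the blocks whose names begin with its sequence of turns. This partitions the blocks. A leaf with $h<d$ receives at least $2m>m+1\ge|C|$ elements. A leaf with $h=d$ receives $|Z_w|\ge|C|$ elements, by the claim. Both totals are $n$. Hence every leaf has $h=d$ and $|C|=|Z_w|$.

*The isomorphism.* Every probe defined on $C$ maps it onto a whole block. For $w<\rho$ this follows from its size, and for $w\ge\rho$ from the claim and item 3. By item 5, the name of that block does not depend on the probe. By (†) and (‡), its $i$-th bit is $w_i$ for every $i$. Thus every probe defined on $C$ restricts to the order-preserving bijection from $C$ onto $Z_w$.

Let $\pi$ be the union of these bijections. Every cell lies in a union of at most $r$ classes, and on that union $\pi$ is a probe. So $\pi U$ agrees with the $U_y$ outside the pairs $\{f_j,f_j^*\}$. It is therefore one of them. ∎

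### 5.4 The Width of Proper Solutions

We can now combine the lemmas.

**Theorem 1.** *For the tasks of Definition 2, with fixed predicates and sufficiently large $n$, the following hold.*

- *$w_{CT}(n)=n$ and $n/2\le w_{NLP}(n)\le n$.*
- *$w_{ASP}(n)$ is $\Theta(n)$ for $r=1$, $\Theta(\log n)$ for $r=2$, and $\Theta((\log n)^{1/r})$ for $r\ge3$.*
- *For $r\ge2$, the upper bound is attained by hypotheses whose only non-normal rules are the rules (3), which depend on neither $n$ nor the world. These hypotheses have size $n^{O(\log n)}$ for $r=2$ and $n^{O(1)}$ for $r\ge3$.*

*Proof.* Proposition 1 gives the upper bound $n$. Together with Proposition 1, Propositions 2–5 give all the lower bounds. In Proposition 3 we take $k=\lfloor(n-1)/2\rfloor$ and $|S|=k+1$.

Let $r\ge2$ and let $M$ be a world. Take a $k$-frame from Lemma 4 or Lemma 5. Its capacity is at least $\varepsilon n^r$ for a constant $\varepsilon>0$. Take $\Phi$ and $q$ from Lemma 3, padding $y$ to the capacity of the frame. Put $K=qrk$ and
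$$\mathcal P=\{(N,U_y): N\text{ is a world and }\Phi(N,y)\text{ is true}\}.$$
We claim that, for every world $N$, some pattern $(N,U)$ $K$-embeds in $\mathcal P$ iff $N\not\cong M$.

If $N\not\cong M$, then $\mathcal P$ contains some $(N',U_y)$ with $N'\cong N$. Carrying $U_y$ along the isomorphism gives the required $U$.

Conversely, suppose that $(N,U)$ $K$-embeds in $\mathcal P$. By (F1), we may rename the constants so that $U=U_y$. Consider a clause of $\Phi$. Its atoms and its cells $f_j$ mention at most $qr$ constants. Let $A$ be the union of the sets $A_a$ over these constants, so that $|A|\le K$. The restriction of $(N,U_y)$ to $A$ embeds in some $(N',U_{y'})\in\mathcal P$, and by (F2) the embedding fixes each of the mentioned constants. The clause thus has the same value under $(N,y)$ as under $(N',y')$, where it is true. Hence $\Phi(N,y)$ is true, and $N\not\cong M$.

By the claim, Lemma 2 gives a hypothesis $H$ of width at most $K+r$ and size $2^{O(K^r)}$ with $AS(B_M\cup H)=\mathit{Orb}(M)$. It is proper by Proposition 1. ∎

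The same $H$ is proper for every partial observation $O\subseteq O_M$. Indeed, a constant-free competitor that retains one member of $\mathit{Orb}(M)$ retains all of them.

Theorem 1 gives two limits on any optimization that does not increase width, including both procedures of [9]. For $r=2$, there is a task on which it cannot reach a proper solution from any solution of width at most $(\log n)/11$. For $r\ge2$, there is a task with a proper solution of width $O(\log n)$ and heads of at most two atoms, from which it cannot reach any proper normal solution.

## 6 Related Work

Brave induction is due to Sakama and Inoue [14]. Properness and the constant-free languages used here are due to Ji [9]. Those papers, and Law, Russo and Broda [11], study the complexity of decision problems for learning under the answer set semantics. We know of no earlier bound on the width of proper solutions.

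The closest results concern the identification of finite structures in first-order logic. Pikhurko and Verbitsky [12] give linear upper bounds on the quantifier rank for arbitrary structures. Cai, Fürer and Immerman [2] show that linearly many variables can be necessary even with counting. Kim, Pikhurko, Spencer and Verbitsky [10] obtain logarithmic bounds for almost all graphs. Theorem 1 obtains a logarithmic bound for all graphs, with edges and non-edges as the two labels, by using the minimality condition of answer sets. Propositions 2 and 3 adapt familiar unary examples from this area; the example in Proposition 2 appears in [12]. The prolongation in Proposition 4 is Ramsey's argument for universal sentences [13].

Several other ingredients are borrowed. Counting isomorphic copies together with their automorphisms is standard for graph non-isomorphism [15], and the estimate for a unique zero in Lemma 3 is that of Valiant and Vazirani [16]. Recognizing vertices by their relation to a set of logarithmic size goes back to Babai, Erdős and Selkow [1].

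Eiter, Fink, Tompits and Woltran [3] study the elimination of disjunction from propositional programs. Zhang and Zhang [17] show that, with unrestricted auxiliary symbols, disjunctive and normal programs define the same classes of finite structures iff NP = co-NP. Our separation concerns one structure at a time, allows no auxiliary symbols, and needs no complexity assumption.

## 7 Conclusion

For two-label classification tasks over background facts with inequality, we have determined the order of the worst-case width of proper solutions in all three hypothesis languages. From arity two on, disjunctive programs with heads of two atoms need exponentially fewer variables than normal programs or clausal theories. The hypotheses depend on the world and on the number of constants, and the proof gives no efficient method for finding them. We leave open whether they can be computed efficiently, and whether logarithmic width and polynomial size can be achieved together for $r=2$.

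## References

1. Babai, L., Erdős, P., Selkow, S.M.: Random graph isomorphism. SIAM Journal on Computing 9(3), 628–635 (1980)
2. Cai, J.-Y., Fürer, M., Immerman, N.: An optimal lower bound on the number of variables for graph identification. Combinatorica 12(4), 389–410 (1992)
3. Eiter, T., Fink, M., Tompits, H., Woltran, S.: On eliminating disjunctions in stable logic programming. In: Proceedings of KR-04 (2004)
4. Eiter, T., Gottlob, G.: On the computational cost of disjunctive logic programming: Propositional case. Annals of Mathematics and Artificial Intelligence 15(3-4), 289–323 (1995)
5. Erdős, P., Hajnal, A., Rado, R.: Partition relations for cardinal numbers. Acta Mathematica Academiae Scientiarum Hungaricae 16, 93–196 (1965)
6. Gallager, R.G.: Low-Density Parity-Check Codes. MIT Press (1963)
7. Goldwasser, S., Sipser, M.: Private coins versus public coins in interactive proof systems. In: Proceedings of STOC-86. pp. 59–68 (1986)
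8. Ishai, Y., Kushilevitz, E., Ostrovsky, R., Sahai, A.: Cryptography with constant computational overhead. In: Proceedings of STOC-08. pp. 433–442 (2008)
9. Ji, J.: Brave induction revisited. In: Late Breaking Papers of ILP 2015. CEUR Workshop Proceedings, vol. 1636
10. Kim, J.H., Pikhurko, O., Spencer, J., Verbitsky, O.: How complex are random graphs in first order logic? Random Structures and Algorithms 26, 119–145 (2005)
11. Law, M., Russo, A., Broda, K.: The complexity and generality of learning answer set programs. Artificial Intelligence 259, 110–146 (2018)
12. Pikhurko, O., Verbitsky, O.: Descriptive complexity of finite structures: Saving the quantifier rank. Journal of Symbolic Logic 70(2), 419–450 (2005)
13. Ramsey, F.P.: On a problem of formal logic. Proceedings of the London Mathematical Society 30, 264–286 (1930)
14. Sakama, C., Inoue, K.: Brave induction: a logical framework for learning from incomplete information. Machine Learning 76(1), 3–35 (2009)
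15. Schöning, U.: Graph isomorphism is in the low hierarchy. Journal of Computer and System Sciences 37(3), 312–323 (1988)
16. Valiant, L.G., Vazirani, V.V.: NP is as easy as detecting unique solutions. Theoretical Computer Science 47, 85–93 (1986)
17. Zhang, H., Zhang, Y.: Expressiveness of logic programs under the general stable model semantics. ACM Transactions on Computational Logic 18(2) (2017)
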